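\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calT}{\mathcal T}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Rotating forts and controllability of linear systems on signed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monshizadeh, Zhang, and Camlibel proved that a leader set controls all matrices with a given off-diagonal zero/nonzero pattern exactly when it is a zero forcing set. We extend this theorem to all families obtained by prescribing, independently for each entry, a set of admissible signs. A leader set controls such a family if and only if it meets every fort, where forts are defined by a local condition on a cyclic coloring. For $n$ followers, $4n^2$ colors suffice. This gives a finite combinatorial characterization of sign controllability with no assumption on the diagonal or the spectrum. The nonzero uncontrollable modes of the family form rays and sectors delimited by Farey fractions of order $n$. For $n\ge2$, the smallest set of modes that decides controllability of all such families has exactly $2\sum_{q\le n}\varphi(q)$ elements, where $\varphi$ is Euler's function. The decision problem is coNP-complete, and it is polynomial on graphs of bounded treewidth. When the off-diagonal zero pattern is fixed and the followers' loops admit a common nonzero sign, the criterion reduces to a color-change rule.
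\end{abstract}

\section{Introduction}

The coupling strengths of a network of dynamical systems are seldom known with precision. It is much more common to know which agents interact, and whether an interaction is excitatory or inhibitory. One would like to decide from this information alone whether the system
$$\dot x=Xx+Uu$$
is controllable, where $X$ contains the couplings and $U$ selects the vertices that receive an input, called leaders.

One line of work uses only the zero/nonzero pattern of $X$ and goes back to Mayeda and Yamada \cite{MY}. For a directed graph with unrestricted diagonal, Monshizadeh, Zhang, and Camlibel \cite[Thm.~IV.4]{MZC} showed that all matrices of the pattern are controlled precisely when the leaders form a zero forcing set. Trefois and Delvenne \cite{TD} treated graphs with loops. Jia, van Waarde, Trentelman, and Camlibel \cite{JWTC} unified both results by letting each entry be zero, nonzero, or arbitrary. These theorems cannot take advantage of known signs. Already for symmetric matrices with positive couplings, zero forcing is sufficient but not necessary \cite{BDHSY,MZC}.

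A second line of work, known as sign controllability, prescribes the sign of every entry. Johnson, Mehrmann, and Olesky \cite{JMO} introduced the problem for a nonnegative matrix and a positive input vector. Tsatsomeros \cite{Tsa} obtained an exact criterion for a restricted class, in which the diagonal entries are nonzero and of one sign. Hartung, Reissig, and Svaricek \cite{HRS} characterized sign controllability for patterns that allow only real eigenvalues. Under the same spectral assumption, Mousavi, Haeri, and Mesbahi \cite{MHM19} gave a sufficient condition based on the signed zero forcing of \cite{GB}. See \cite{MHM19,GS} for accounts of this literature and \cite{Park} for undirected diffusive networks. To the best of our knowledge, no combinatorial characterization has been given for arbitrary sign patterns. The difficulty lies in the nonreal eigenvalues, whose arguments and eigenvector phases range over a continuum.

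In this paper we allow an arbitrary set of admissible signs at every entry, which covers both lines of work. We prove that a leader set controls the whole family if and only if it meets every fort, in a sense defined through colorings with at most $4n^2$ colors. Here $n$ is the number of followers. The theorem also determines all modes that can be uncontrollable: whether $\lambda\neq0$ is such a mode depends only on the position of $|\arg\lambda|/\pi$ among the fractions with denominator at most $n$.

This description is sharp. One mode has to be tested for the families of \cite{MZC}, two for those of \cite{JWTC}, and three for sign patterns with real spectrum. For general sign patterns with $n\ge2$ followers and any number of leaders, we show that the exact number is $2\sum_{q\le n}\varphi(q)\sim 6n^2/\pi^2$. The characterization also places the problem in coNP, matching the hardness that follows from \cite{KLM}. An uncontrollable rational matrix could not serve as the certificate, since some uncontrollable patterns have none. Finally, we give polynomial-time tests in two cases. The first is bounded treewidth. The second is a bounded number of leaders, provided the off-diagonal zero pattern is fixed and the followers' loops admit a common nonzero sign.

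Several ingredients have earlier sources. Forts are the usual obstructions to zero forcing \cite{BFH}. Testing linear dependence column by column through balanced vectors is standard for sign patterns \cite{BS} and ray patterns \cite{LMST}. Bounding a denominator by the length of a cycle is familiar from circular colorings \cite{Vince}. Farey fractions also govern Karpelevi\v c's eigenvalue region for stochastic matrices (see \cite{KLS}), and eigenvalue arguments for unsigned patterns are studied in \cite{Angle}. The main new step here is Lemma~\ref{l:transport}, which moves the eigenvalue and all eigenvector phases simultaneously onto a grid of quadratic size.

Section~\ref{s:problem} sets up the problem, and Section~\ref{s:forts} defines forts. Section~\ref{s:main} contains the characterization, its sharpness, and the special cases. Section~\ref{s:conclusion} concludes.

\section{Problem formulation and motivation}\label{s:problem}

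A \emph{signed graph} $G$ consists of a finite vertex set $V$ and a nonempty \emph{label} $S_{ij}\subseteq\{-1,0,1\}$ for all $i,j\in V$. If $S_{ij}\ne\{0\}$, then $(j,i)$ is an arc and $i$ is an \emph{out-neighbor} of $j$. Loops are allowed. The qualitative class of $G$ is
$$\calQ(G)=\{X\in\R^{V\times V}:\ \sgn X_{ij}\in S_{ij}\text{ for all }i,j\}.$$
We call $G$ a \emph{sign pattern} if all labels are singletons. The class in \cite{MZC} has $S_{ii}=\{-1,0,1\}$ and off-diagonal labels $\{0\}$ or $\{-1,1\}$. The class in \cite{JWTC} allows these three labels in any position.

Fix a possibly empty set $V_L\subseteq V$ of $m$ leaders, and let $V_F=V\setminus V_L$ be the set of followers. Throughout, $n=|V_F|\ge1$. Let $U$ have the unit vectors indexed by $V_L$ as its columns. We call $(G;V_L)$ \emph{controllable} if $(X,U)$ is controllable for every $X\in\calQ(G)$.

The set $\Lambda=\Lambda(G;V_L)$ of \emph{uncontrollable modes} consists of all $\lambda\in\C$ for which some $X\in\calQ(G)$ and some nonzero $z\in\C^V$ satisfy
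\begin{equation}\label{e:pbh}
z^\top X=\lambda z^\top,\qquad z_j=0\ \text{ for all } j\in V_L .
\end{equation}
By the Hautus test, $(G;V_L)$ is controllable if and only if $\Lambda=\emptyset$. The set $\Lambda$ is invariant under conjugation and under multiplication by positive numbers. Hence membership of $\lambda\ne0$ depends only on
$$\alpha(\lambda)=|\arg\lambda|/\pi\in[0,1].$$

Systems $\dot x=Ax+Bu$ with an arbitrary patterned input matrix are included. Take $X=\left[\begin{smallmatrix}A&B\\0&0\end{smallmatrix}\right]$ and let the vertices of the second block be the leaders. Then \eqref{e:pbh} is the Hautus condition for $(A,B)$.

For the class of \cite{MZC} it is enough to examine $\lambda=0$ \cite[Lem.~IV.1]{MZC}. Once signs are prescribed, even the whole real axis is not enough.

\begin{example}\label{x:triangles}
Let $1\to2\to3\to1$ be a cycle with positive arcs and a positive loop at each vertex. Let $4\to5\to6\to4$ be a cycle with negative arcs and a negative loop at each vertex. A single leader has positive arcs to $1$ and $4$.

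The eigenvalues of the first cycle satisfy $\prod_{i=1}^3(\lambda-d_i)=w$ with $d_i,w>0$, so its real eigenvalues are positive. Likewise, those of the second cycle are negative. For real $\lambda$, a solution $z$ of \eqref{e:pbh} therefore vanishes on one of the cycles. The column of the leader then gives $z_1=z_4=0$, and the other columns give $z=0$. Thus $\Lambda\cap\R=\emptyset$.

However, if the loops have modulus $1$ and the arcs have modulus $2$, both cycles have the eigenvalue $\sqrt{-3}$. A combination of their left eigenvectors satisfies \eqref{e:pbh}, so the family is not controllable.
\end{example}

Our aim is to determine $\Lambda(G;V_L)$ by a finite condition on the graph.

\section{Rotating forts}\label{s:forts}

Let $N\ge1$. We use the elements of $\Z_{2N}$ as colors and picture them as equally spaced points on a circle, so that $a+N$ is opposite to $a$. A set of colors is \emph{balanced} if it is empty, or is an opposite pair $\{a,a+N\}$, or is not contained in any half circle $\{a,a+1,\dots,a+N\}$.

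Suppose we are given a nonempty set $F\subseteq V$, a coloring $c:F\to\Z_{2N}$, and signs $s_{ij}\in S_{ij}$ for $i\in F$ and $j\in V$. For a sign pattern, the signs involve no choice. The set of colors \emph{seen} by the vertex $j$ is
$$C_j=\{c(i): i\in F,\ s_{ij}=1\}\cup\{c(i)+N: i\in F,\ s_{ij}=-1\}.$$

\begin{definition}
Let $0\le r\le N$ be an integer. A nonempty set $F\subseteq V$ is a \emph{rotating fort of type $(N,r)$}, or an \emph{$(N,r)$-fort}, if the coloring and the signs can be chosen so that
\begin{itemize}
\item $C_j$ is balanced for every $j\notin F$, and
\item $C_j\cup\{c(j)+r+N\}$ is balanced for every $j\in F$.
\end{itemize}
It is a \emph{null fort} if they can be chosen, with $N=1$, so that $C_j$ is balanced for every $j\in V$. A \emph{fort} is a rotating fort or a null fort.
\end{definition}

In Example~\ref{x:triangles} the six followers form a $(6,3)$-fort, with colors $0,4,8,6,2,10$ in this order. The leader sees the opposite pair $\{0,6\}$. The sets to be checked at the vertices $1$ and $4$ are $\{0,4,9\}$ and $\{0,3,8\}$, and neither lies in a half circle of $\Z_{12}$. The sets at the other followers are translates of these two.

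The relevant types come from the Farey fractions of order $n$, that is, the fractions in $[0,1]$ with denominator at most $n$. There are $\Phi(n)+1$ of them, where $\Phi(n)=\sum_{q\le n}\varphi(q)$. A \emph{cell of order $n$} is one of these points or an open interval between two consecutive ones. Thus $\alpha,\beta\in[0,1]$ lie in the same cell if and only if
\begin{equation}\label{e:cell}
\sgn(b+k\alpha)=\sgn(b+k\beta)\quad\text{for all }b,k\in\Z\text{ with }|k|\le n.
\end{equation}
Let $\calT_n$ consist of the Farey fractions of order $n$ and the mediants $(p+p')/(q+q')$ of consecutive ones $p/q$ and $p'/q'$. All fractions are written in lowest terms. Each of the $2\Phi(n)+1$ cells contains exactly one element of $\calT_n$, and its denominator is at most $2n$.

\section{Rotating forts and controllability}\label{s:main}

Write $e(t)=\exp(\pi t\sqrt{-1})$. A finite list $t_1,\dots,t_k$ of real numbers is called \emph{balanced} if $\sum_a\rho_ae(t_a)=0$ for some $\rho_1,\dots,\rho_k>0$. The empty list is balanced. We begin by relating this notion to the one for colors.

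\begin{lemma}\label{l:balanced}
A nonempty list is balanced if and only if one of the following holds:
\begin{enumerate}
\item All differences $t_a-t_b$ are integers, and at least one of them is odd.
\item There is no $b$ such that $t_a-t_b\in[0,1]+2\Z$ for all $a$.
\end{enumerate}
In particular, balance depends only on the signs of the numbers $t_a-t_b-h$ with $h\in\Z$. A list $a_1/N,\dots,a_k/N$ with integer numerators is balanced if and only if $\{a_1,\dots,a_k\}$ is a balanced set of colors in $\Z_{2N}$.
\end{lemma}

\begin{proof}
The first condition says that the points $e(t_a)$ form an opposite pair. The second says that they lie in no closed half circle, because such a half circle can be turned until it starts at one of the points.

If the points lie in a closed half circle, a vanishing positive combination forces all of them to be endpoints, with both endpoints occurring. Conversely, an opposite pair is balanced. If the points lie in no closed half circle, they generate $\C$ as a convex cone. Then $-\sum_ae(t_a)$ is a nonnegative combination of them, which gives a relation with positive coefficients. The last two assertions follow from the criterion.
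\end{proof}

Since the columns of $X$ can be chosen independently, only the phases of $z$ matter in \eqref{e:pbh}. Given $F\subseteq V$, signs $s_{ij}\in S_{ij}$, a vector $\theta\in\R^F$, and $\alpha\in[0,1]$, let $L_j(\theta,\alpha)$ be the list consisting of
$$\theta_i+\tfrac12(1-s_{ij})\quad\text{for all } i\in F \text{ with } s_{ij}\ne0,$$
followed by $\theta_j+\alpha+1$ if $j\in F$.

\begin{lemma}\label{l:phases}
Let $\alpha\in[0,1]$. Then $e(\alpha)\in\Lambda$ if and only if there are a nonempty $F\subseteq V_F$, signs $s_{ij}\in S_{ij}$, and $\theta\in\R^F$ such that $L_j(\theta,\alpha)$ is balanced for every $j\in V$. Moreover, $0\in\Lambda$ if and only if $V_F$ contains a null fort.
\end{lemma}

\begin{proof}
Suppose \eqref{e:pbh} holds with $\lambda=e(\alpha)$. Put $F=\supp z$ and $s_{ij}=\sgn X_{ij}$, and write $z_i=|z_i|e(\theta_i)$ for $i\in F$. The equation $\sum_{i\in F}z_iX_{ij}-\lambda z_j=0$ shows that $L_j(\theta,\alpha)$ is balanced.

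Conversely, put $z_i=e(\theta_i)$ on $F$ and $z_i=0$ elsewhere. For each $j$, take a positive relation for $L_j(\theta,\alpha)$. If $j\in F$, scale it so that the last term has coefficient $1$. For $i\in F$, let $X_{ij}$ be $s_{ij}$ times the coefficient of the term belonging to $i$, and let $X_{ij}=0$ if $s_{ij}=0$. Fill the rows outside $F$ with any admissible values. Then $X\in\calQ(G)$ and \eqref{e:pbh} holds.

For $\lambda=0$ the same argument applies without the term $\theta_j+\alpha+1$. Here $z$ can be taken real, so that $\theta_i\in\{0,1\}$. By Lemma~\ref{l:balanced}, the resulting condition defines a null fort.
\end{proof}

Lemma~\ref{l:phases} still involves continuous parameters. Simple rounding does not remove them, since it can destroy an exact opposition or a strict inequality. The next lemma preserves both.

\begin{lemma}\label{l:transport}
Let $1\le|F|\le n$ and $\theta\in\R^F$, and let $\alpha,\beta$ lie in the same cell of order $n$. Then there is $\theta'\in\R^F$ such that
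\begin{equation}\label{e:transport}
\sgn(\theta'_i-\theta'_k-\varepsilon\beta-h)=\sgn(\theta_i-\theta_k-\varepsilon\alpha-h)
\end{equation}
for all $i,k\in F$, $\varepsilon\in\{-1,0,1\}$, and $h\in\Z$. If $\beta=p/q$, then all $\theta'_i$ can be taken to be integer multiples of $1/(nq)$.
\end{lemma}

\begin{proof}
We build an auxiliary directed multigraph on $F$. For every triple $(i,k,\varepsilon)$, including those with $i=k$, put
$$d=\theta_i-\theta_k-\varepsilon\alpha$$
and draw an arc from $k$ to $i$ with weight $w(t)=\lceil d\rceil+\varepsilon t$, where $t$ is a parameter. Call the arc \emph{strict} if $d\notin\Z$. Then $\theta_i-\theta_k\le w(\alpha)$, and the inequality is strict exactly for the strict arcs.

Consider a simple directed cycle, possibly a loop. Summing these inequalities shows that its weight at $t=\alpha$ is positive if it contains a strict arc, and is zero otherwise. The cycle has at most $n$ arcs, so its weight has the form $b+\kappa t$ with $b,\kappa\in\Z$ and $|\kappa|\le n$. By \eqref{e:cell}, the weight has the same sign at $t=\beta$.

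Choose $\delta>0$ such that every simple cycle of positive weight at $\beta$ has weight at least $n\delta$. If $\beta=p/q$, all weights are multiples of $1/q$, and we take $\delta=1/(nq)$. Give the strict arcs the length $w(\beta)-\delta$ and the other arcs the length $w(\beta)$. No cycle has negative length. Hence we may define $\theta'_i$ as the least length of a walk ending at $i$, the empty walk included. In the rational case this is a multiple of $1/(nq)$.

Fix a triple and put $d'=\theta'_i-\theta'_k-\varepsilon\beta$. Appending its arc to a shortest walk ending at $k$ gives $d'\le\lceil d\rceil$, with strict inequality if $d\notin\Z$. In the same way, the triple $(k,i,-\varepsilon)$ gives $d'\ge\lfloor d\rfloor$, with strict inequality if $d\notin\Z$. Thus $d$ and $d'$ are the same integer or lie strictly between the same consecutive integers. This is \eqref{e:transport}.
\end{proof}

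We can now prove the main result.

\begin{theorem}\label{t:main}
Let $G$ be a signed graph and let $V_L$ be a leader set with $n\ge1$ followers.
\begin{enumerate}
\item We have $0\in\Lambda(G;V_L)$ if and only if $V_F$ contains a null fort.
\item Let $\lambda\ne0$, and let $p/q\in\calT_n$ lie in the same cell of order $n$ as $\alpha(\lambda)$. Then $\lambda\in\Lambda(G;V_L)$ if and only if $V_F$ contains an $(nq,np)$-fort.
\item The pair $(G;V_L)$ is controllable if and only if $V_L$ meets every fort of $G$. It is enough to consider forts with at most $4n^2$ colors.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement is part of Lemma~\ref{l:phases}.

For the second, observe that the difference of two members of a list $L_j(\theta,\alpha)$ has the form $\theta_i-\theta_k-\varepsilon\alpha-h$ with $\varepsilon\in\{-1,0,1\}$ and $h\in\Z$. Suppose that all these lists are balanced and that $\beta$ lies in the cell of $\alpha$. By Lemma~\ref{l:balanced}, the vector $\theta'$ of Lemma~\ref{l:transport} makes all lists $L_j(\theta',\beta)$ balanced, with the same set $F$ and the same signs. By Lemma~\ref{l:phases}, the property $e(\alpha)\in\Lambda$ is therefore constant on each cell.

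Now let $\lambda\in\Lambda$ and apply this argument with $\alpha=\alpha(\lambda)$ and $\beta=p/q$. Put $N=nq$, $r=np$, and $c(i)=N\theta'_i \bmod 2N$. Multiplied by $N$ and reduced modulo $2N$, the members of $L_j(\theta',\beta)$ are the elements of $C_j$, together with $c(j)+r+N$ when $j\in F$. By Lemma~\ref{l:balanced}, $F$ is an $(N,r)$-fort.

Conversely, for any $(N,r)$-fort contained in $V_F$, the choice $\theta_i=c(i)/N$ in Lemma~\ref{l:phases} gives $e(r/N)\in\Lambda$. For the type $(nq,np)$ we obtain $e(p/q)\in\Lambda$, and constancy on cells yields $\lambda\in\Lambda$.

We have shown that every fort disjoint from $V_L$ produces an element of $\Lambda$. We have also shown that every element of $\Lambda$ produces such a fort with $2$ colors or with $2nq\le4n^2$ colors. This proves the third statement.
\end{proof}

In particular, the minimum number of leaders is the minimum size of a set meeting all forts. Since the theorem locates the uncontrollable modes, it also settles stabilizability.

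\begin{corollary}\label{c:stab}
All pairs $(X,U)$ with $X\in\calQ(G)$ are stabilizable in continuous time if and only if $V_F$ contains no null fort and no $(nq,np)$-fort with $p/q\in\calT_n$ and $p/q\le1/2$.
\end{corollary}

\begin{proof}
All pairs are stabilizable exactly when $\Lambda$ misses the closed right half plane. A cell meets $[0,1/2]$ exactly when its element of $\calT_n$ is at most $1/2$.
\end{proof}

For $V_L=\emptyset$ this is the sign stability problem, for which a coloring test was given in \cite{JKD}.

\begin{corollary}\label{c:conp}
Deciding whether $(G;V_L)$ is controllable is coNP-complete, as is deciding the stabilizability property of Corollary~\ref{c:stab}. Both statements remain true for sign patterns.
\end{corollary}

\begin{proof}
A fort with at most $4n^2$ colors, given with its type, coloring, and signs, can be verified in polynomial time. For hardness, we use the theorem of Klee, Ladner, and Manber \cite{KLM}: it is NP-complete to decide whether a rectangular sign pattern contains a matrix with linearly dependent rows. A pair $(0,B)$ is controllable, and likewise stabilizable, exactly when the rows of $B$ are independent.
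\end{proof}

\subsection{Sufficient sets of test modes}

We next ask whether all cells are needed. A set $T\subseteq\C$ is a \emph{test set for $n$ followers} if
$$\Lambda(G;V_L)\cap T=\emptyset\ \Longrightarrow\ \Lambda(G;V_L)=\emptyset$$
for all signed graphs with $n$ followers and any number of leaders. The two open cells next to the real axis can be omitted. The angle $\pi/n$ in the following lemma is the same as in Kellogg's wedge theorem for $P$-matrices \cite{Kel}.

\begin{lemma}\label{l:wedge}
If $e(\alpha)\in\Lambda$ with $0<\alpha<1/n$, then $1\in\Lambda$. If $e(\alpha)\in\Lambda$ with $1-1/n<\alpha<1$, then $-1\in\Lambda$.
\end{lemma}

\begin{proof}
Let \eqref{e:pbh} hold with $\lambda=e(\alpha)$ and $0<\alpha<1/n$, and write $z_i=|z_i|e(\theta_i)$ on $F=\supp z$. The intervals $[\theta_i,\theta_i+\alpha]$ have total length less than $1$, so they do not cover $\R/\Z$. After multiplying $z$ by a number of modulus one, we may assume that none of them contains an integer.

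Put $x=\operatorname{Im}z$ and $y=\operatorname{Im}(\lambda z)$. Both vectors vanish outside $F$, we have $x_jy_j>0$ for $j\in F$, and $x^\top X=y^\top$. Multiplying column $j$ of $X$ by $x_j/y_j$ for each $j\in F$ gives $X'\in\calQ(G)$ with $x^\top X'=x^\top$. Hence $1\in\Lambda$.

Negating all labels replaces $\Lambda$ by $-\Lambda$, which gives the second assertion.
\end{proof}

Every other cell can be the only source of uncontrollability. For $I\subseteq[0,1]$, let $\Sigma(I)=\{\lambda\ne0:\alpha(\lambda)\in I\}$.

\begin{proposition}\label{p:isolate}
Let $n\ge2$ and let $I\subseteq(0,1)$ be a cell of order $n$. There is a sign pattern with $n$ followers and $n-2$ leaders for which
$$\Lambda=\begin{cases}
\Sigma(I)&\text{if } I\subseteq[1/n,1-1/n],\\
\Sigma(I)\cup(0,\infty)&\text{if } I=(0,1/n),\\
\Sigma(I)\cup(-\infty,0)&\text{if } I=(1-1/n,1).
\end{cases}$$
\end{proposition}

\begin{proof}
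Fix $\alpha\in I$ and put $\sigma_k=\sgn\sin(k\pi\alpha)$, so that $\sigma_1=1$. The followers are $0,\dots,n-1$ and the leaders are $\ell_2,\dots,\ell_{n-1}$. Prescribe the signs
\begin{align*}
&s_{j+1,j}=1 &&(0\le j\le n-2),\\
&s_{k,\ell_k}=1,\quad s_{1,\ell_k}=-\sigma_k,\quad s_{0,\ell_k}=\sigma_{k-1} &&(2\le k\le n-1),\\
&s_{1,n-1}=\sigma_n,\quad s_{0,n-1}=-\sigma_{n-1},
\end{align*}
and let all other entries be zero.

Columns $0,\dots,n-2$ of \eqref{e:pbh} say that $z_j=\gamma_j\lambda^jz_0$ for $1\le j\le n-1$, with constants $\gamma_j>0$. In particular, $z_0\ne0$. The remaining columns can be chosen independently. Hence $\lambda\in\Lambda$ if and only if for each $k=2,\dots,n$ there are $a_k,b_k>0$ with
\begin{equation}\label{e:trinomial}
\lambda^k-\sigma_ka_k\lambda+\sigma_{k-1}b_k=0 .
\end{equation}

First let $\lambda=e(\beta)$ with $0<\beta<1$. The unique expression of $\lambda^k$ as a real combination of $\lambda$ and $1$ is
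$$\lambda^k=\frac{\sin k\pi\beta}{\sin\pi\beta}\,\lambda-\frac{\sin(k-1)\pi\beta}{\sin\pi\beta}.$$
Thus $\lambda\in\Lambda$ if and only if $\sgn\sin(k\pi\beta)=\sigma_k$ for $1\le k\le n$. By \eqref{e:cell}, this holds when $\beta\in I$.

If $\beta\notin I$, take the least $k\ge1$ such that $\sgn(k\alpha-h)\ne\sgn(k\beta-h)$ for some integer $h$. Then $2\le k\le n$. By minimality, $(k-1)\alpha$ and $(k-1)\beta$ have the same integer part $g$. Hence $k\alpha,k\beta\in(g,g+2)$ and $h=g+1$. On this interval we have $\sgn\sin\pi t=(-1)^h\sgn(t-h)$. Therefore $\sgn\sin(k\pi\beta)\ne\sigma_k$. This proves that $\Lambda\setminus\R=\Sigma(I)$.

It remains to consider real $\lambda$. The value $0$ violates \eqref{e:trinomial} for $k=2$. If $\alpha\ge1/n$, then $k=\lceil1/\alpha\rceil$ satisfies $2\le k\le n$, $\sigma_{k-1}=1$, and $\sigma_k\le0$. For this $k$, equation \eqref{e:trinomial} has no positive solution. If $\alpha<1/n$, then $\sigma_1=\dots=\sigma_n=1$, and $\lambda=1$ is a solution with $a_k=2$ and $b_k=1$.

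Finally, replacing $(\lambda,\alpha)$ by $(-\lambda,1-\alpha)$ replaces $\sigma_k$ by $(-1)^{k+1}\sigma_k$ and multiplies the left side of \eqref{e:trinomial} by $(-1)^k$. Hence negative modes occur exactly when $\alpha>1-1/n$.
\end{proof}

\begin{theorem}\label{t:test}
Let $n\ge2$. A set $T\subseteq\C$ is a test set for $n$ followers if and only if it contains $0$, a positive number, a negative number, and a point of $\Sigma(I)$ for every cell $I\subseteq[1/n,1-1/n]$ of order $n$. The smallest test sets have exactly $2\Phi(n)$ elements. The same holds if only sign patterns are considered.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{t:main} and Lemma~\ref{l:wedge}. For necessity, take $n$ isolated followers whose diagonal entries are all zero, all positive, or all negative. These patterns give $\Lambda=\{0\}$, $(0,\infty)$, and $(-\infty,0)$, respectively. Proposition~\ref{p:isolate} supplies the sets $\Sigma(I)$. All these sets are disjoint. There is one for the mode $0$ and one for each cell other than $(0,1/n)$ and $(1-1/n,1)$, so their number is $1+(2\Phi(n)+1)-2$.
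\end{proof}

The same examples identify all sets of uncontrollable modes.

\begin{corollary}
A set $\Omega\subseteq\C$ equals $\Lambda(G;V_L)$ for some signed graph and leader set if and only if $\Omega\setminus\{0\}=\Sigma(A)$ for a set $A\subseteq[0,1]$ with the following two properties. It is a finite union of rational points and open intervals with rational endpoints, and it contains each of $0$ and $1$ that lies in its closure.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{t:main} and Lemma~\ref{l:wedge}. Conversely, such a set $A$ is a union of cells of some order $n\ge2$. The set $\Lambda$ of a disjoint union of graphs is the union of their sets $\Lambda$. Hence the patterns of Proposition~\ref{p:isolate} and the three diagonal patterns above produce every nonempty $\Omega$ of this form. A leader with a positive arc to a single follower produces $\Omega=\emptyset$.
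\end{proof}

\begin{remark}
Uncontrollability may be invisible on rational matrices. Apply Proposition~\ref{p:isolate} with $n=5$ and $I=\{1/5\}$. The family is not controllable. Its followers form a negative cycle, whose matrix $A$ has characteristic polynomial $t^5+c$ with $c>0$. Let $B$ be the block of arcs from the leaders to the followers.

The uncontrollable modes of a given member are the roots of the monic greatest common divisor $g(t)$ of the maximal minors of $[\,tI-A\ \ B\,]$. This polynomial divides $t^5+c$, and its roots have arguments $\pm\pi/5$. So either $g=1$ or $g=t^2-2\rho\cos(\pi/5)t+\rho^2$ with $\rho>0$. For a rational member, $g$ has rational coefficients. The second case would then make $4\cos^2(\pi/5)=(3+\sqrt5)/2$ rational. Thus every rational member of this uncontrollable family is controllable.
\end{remark}

\subsection{Special cases}

By Corollary~\ref{c:conp}, no polynomial-time rule covers all signed graphs unless $\mathrm P=\mathrm{NP}$. We describe two situations in which forts can be found efficiently. The first includes trees, cycles, and series-parallel networks, with arbitrary labels and any number of leaders.

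\begin{proposition}
Fix $w$. If the underlying undirected graph of $G$ has treewidth at most $w$, then $\Lambda(G;V_L)$ can be computed in polynomial time. In particular, controllability and stabilizability can be decided in polynomial time.
\end{proposition}

\begin{proof}
By Theorem~\ref{t:main}, it suffices to search $V_F$ for a null fort and for $O(n^2)$ types of rotating forts, each with $N\le2n^2$. Fix one type. For a set $C$ of colors, let $K(C)$ be the closed convex cone generated by the points $e(a/N)$, $a\in C$. It is $\{0\}$, a line, the plane, or a possibly degenerate sector between two of the $2N$ rays. So there are $O(N^2)$ such cones. We have $K(C\cup C')=K(C)+K(C')$, and $C$ is balanced exactly when $K(C)$ is a linear subspace over $\R$.

Compute a nice tree decomposition of width at most $w$ in which every edge is introduced once \cite[Ch.~7]{Cygan}. A state at a node records, for each vertex of the bag, its color or the fact that it is uncolored. It also records the cone of the colors that the vertex sees along the edges introduced so far. Leaders are always uncolored. One further bit records whether any vertex has been colored. The attainable states are computed from the leaves upward:
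\begin{itemize}
\item A newly introduced vertex receives any admissible color or none, and the cone $\{0\}$.
\item At a newly introduced edge, we choose the two signs and update the two cones.
\item At a join, we combine states with equal colorings, add their cones, and take the disjunction of their bits.
\item When a vertex $j$ is forgotten, we first complete its cone. If $j$ is colored, this means choosing the sign of its loop and adding the color seen along it, as well as $c(j)+r+N$ in the case of a rotating fort. We keep the state only if the completed cone is a subspace.
\end{itemize}
A fort exists exactly when the empty root bag has an attainable state whose bit is set. For fixed $w$, each node has $O(N^{3(w+1)})$ states.
\end{proof}

The second situation contains the setting of \cite{MZC} and leads back to a color-change rule. Assume the following.

\smallskip
\noindent\textbf{(A)} Every off-diagonal label is $\{0\}$ or does not contain $0$, and some $\eta\in\{-1,1\}$ belongs to $S_{ii}$ for all followers $i$.
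\smallskip

Let $x\in\{-1,0,1\}^V$. Call a vertex $j\notin\supp x$ \emph{neutral for $x$} if it has no out-neighbor in $\supp x$, or if it has distinct out-neighbors $i,k\in\supp x$ such that $sx_i=-s'x_k$ for some $s\in S_{ij}$ and $s'\in S_{kj}$. Under (A), this holds exactly when column $j$ can be chosen orthogonal to any given real vector with sign vector $x$. Color the leaders black and the followers white, and consider the following rule.

\smallskip
\noindent\textbf{Block rule.} Let $J$ be a set of black vertices, and suppose that the set $W$ of their white out-neighbors is nonempty. If no nonzero $x$ supported in $W$ makes all vertices of $J$ neutral, color $W$ black.
\smallskip

The condition says that the submatrix $X[W,J]$ has independent rows for all $X\in\calQ(G)$. Rules in which several vertices force together appear in \cite{MHM18} for fixed weights and in \cite{JTBC} for weights with equality constraints. The proof below combines the diagonal adjustment of \cite{MZC} with a maximal-support argument of the kind used for $L$-matrices \cite{BS}. For diagonals of one sign, compare \cite{Tsa}.

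\begin{theorem}\label{t:block}
Assume (A). Then $(G;V_L)$ is controllable if and only if the block rule, applied in any order for as long as possible, colors all vertices black. This can be decided in time $4^m|V|^{O(1)}$. If also $S_{ij}=S_{ji}$ for all $i,j$, the same condition is necessary and sufficient for $V_L$ to control all symmetric matrices in $\calQ(G)$.
\end{theorem}

\begin{proof}
Let $z$ satisfy \eqref{e:pbh} and vanish on the black vertices. If $J$ forces $W$, then $z_W^\top X[W,J]=0$, and hence $z_W=0$. Thus $\Lambda=\emptyset$ if all vertices become black.

Suppose instead that the process stops with a nonempty white set $F$. Among the vectors $x\in\{-1,0,1\}^V$ supported in $F$ for which all black vertices are neutral, choose one with maximal support. The zero vector shows that such vectors exist. Let $J$ be the set of black vertices with no out-neighbor in $\supp x$, and let $W$ be the set of their white out-neighbors. Then $W\cap\supp x=\emptyset$. The black vertices outside $J$ remain neutral when $x$ is extended to more vertices of $F$.

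If $W\ne\emptyset$, then, because the rule does not apply, some nonzero $y$ supported in $W$ makes all of $J$ neutral. The vector $x+y$ contradicts maximality. Hence $W=\emptyset$. Now every extension of $x$ within $F$ keeps all black vertices neutral, so $\supp x=F$.

For each black vertex $j$, choose admissible entries $X_{ij}$, $i\in F$, with $\sum_{i\in F}x_iX_{ij}=0$. Give admissible values to all other entries except the diagonal entries on $F$. If the labels are symmetric, this can be done symmetrically. Finally put
$$X_{jj}=\lambda-x_j\sum_{i\ne j}x_iX_{ij}\qquad(j\in F),$$
where $\lambda$ has sign $\eta$ and is so large in modulus that these entries all have sign $\eta$. Then $X\in\calQ(G)$ and $x^\top X=\lambda x^\top$, so $(X,U)$ is not controllable.

For the running time, call a black vertex \emph{active} if it has a white out-neighbor. Only sets $J$ of active vertices need to be tried. If $J$ forces $W$, then $|W|\le|J|$ by the rank condition, and all vertices of $J$ become inactive. Hence there are never more than $m$ active vertices. One step therefore examines at most $\sum_k\binom mk3^k=4^m$ pairs $(J,x)$, and at most $n$ forces occur.
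\end{proof}

For the class of \cite{MZC}, every arc between distinct vertices has the label $\{-1,1\}$. If no vertex of $J$ has exactly one white out-neighbor, then the indicator vector of $W$ makes all of $J$ neutral. So the block rule stops exactly when ordinary zero forcing stops, and we recover \cite[Thm.~IV.4]{MZC}.

For symmetric matrices with couplings of one sign and free diagonal, zero forcing is not necessary \cite{BDHSY,MZC}, while Theorem~\ref{t:block} remains exact. As an illustration, take the undirected $6$-cycle with positive couplings and every second vertex as a leader. No leader can force alone. All three are neutral only if the three follower signs are pairwise negatives of each other, which implies $x=0$. The leaders therefore force together, and the family is controllable.

\section{Conclusion}\label{s:conclusion}

We have characterized controllability for all families in which each entry independently ranges over prescribed signs. The obstructions are forts with at most $4n^2$ colors. They determine the full set of uncontrollable modes, and hence stabilizability as well. For $n\ge2$ followers, exactly $2\Phi(n)$ modes have to be tested. The general problem is coNP-complete. It is polynomial for bounded treewidth and, under assumption (A), for a bounded number of leaders. We do not know whether a bounded number of leaders gives a polynomial-time test without (A). Dependencies between entries, such as the row sums of a Laplacian, are not covered, apart from symmetry in Theorem~\ref{t:block}.

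\end{document}
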